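\documentclass[final,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}

\begin{document}

\title{The Optimal Cost of Distance-Penalized\\ Gaussian Process Level Set Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A mobile sensor must find the region where a noisy field exceeds a threshold, and it pays for every measurement and every unit of distance. We determine the least cost of misclassifying an expected volume of at most $\eps$, over all adaptive policies, when the field is a Mat\'ern Gaussian process of smoothness $\nu$. For differentiable fields in the plane, the optimal expected number of samples is asymptotic to $K_s\eps^{-2-1/\nu}$ and the optimal expected distance is asymptotic to $K_t(\log(1/\eps))^{1/(2\nu)}$. The constant $K_s$ has a closed form, and $K_t$ is an explicit multiple of the constant of a deterministic shortest-path problem. One policy attains both leading constants, so the tradeoff between sampling and travel vanishes to first order. We also find the order of the optimal distance for every dimension $d\ge2$ and every $\nu>0$, and the leading constant of the number of samples whenever $\nu\ge1$.
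\end{abstract}

\begin{IEEEkeywords}
Adaptive sampling, Bayesian experimental design, Gaussian processes, level set estimation, lower bounds, path planning.
\end{IEEEkeywords}

\section{Introduction}

Many environmental monitoring tasks amount to \emph{level set estimation} (LSE): deciding, at every location, whether a quantity lies above a threshold. The usual model for the quantity is a Gaussian process (GP) \cite{gotovos,truvar}. When the sensor is carried by a vehicle, the duration of a mission depends on the number of measurements and on the length of the path joining them.

Consider a drone that maps hazardous wildfire smoke, as in the work of Kearns, Jedynak, and Lipor \cite{kearns}. Those authors optimize the balance between error and distance for a noiseless step function on an interval. They treat planar fields by searching along parallel transects, which requires the boundary to be a graph, and they leave the optimal allocation of effort in two dimensions open. Behind that question is a more basic one. How long must \emph{any} mission take, and how much of one resource must be given up to save the other?

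We answer this question in the limit of small error, with no assumption on the shape of the level set. Let $T_s$ be the time per sample and $T_t$ the time per unit distance. For a planar Mat\'ern field with $\nu>1$, we prove that the least expected time needed to reach error $\eps$ is
\begin{equation}\label{eq:headline}
(1+o(1))\Big[T_sK_s\,\eps^{-2-1/\nu}+T_tK_t\,\big(\log(1/\eps)\big)^{1/(2\nu)}\Big],
\end{equation}
uniformly in $T_s$ and $T_t$ (Thm.~\ref{thm:plane}). The two terms have different sources. Nearly all samples are spent on the boundary, while nearly all travel is spent away from it, ruling out components that have not been seen. This is why one policy can minimize both. We also determine the order of the optimal distance for all $d\ge2$ and $\nu>0$ (Thm.~\ref{thm:order}), and an explicit asymptotic formula for the optimal number of samples for all $d\ge2$ and $\nu\ge1$ (Thm.~\ref{thm:samples}).

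\section{Problem Formulation \& Related Work}

Let $d\ge2$ and $\Omega=[0,1]^d$. Let $f$ be a continuous centered GP on $\bR^d$ with covariance $\int e^{i\omega\cdot(x-y)}\psi(\omega)\,d\omega$, where
\[
\psi(\omega)=A_d\,(\kappa^2+|\omega|^2)^{-\nu-d/2},\qquad
A_d=\frac{\Gamma(\nu+d/2)\,\kappa^{2\nu}}{\pi^{d/2}\,\Gamma(\nu)} .
\]
This is the Mat\'ern field with unit variance, smoothness $\nu>0$, and inverse lengthscale $\kappa>0$. For a threshold $\gamma\in\bR$, the target is $S=\{x\in\Omega:f(x)\ge\gamma\}$.

A \emph{policy} chooses locations $X_1,X_2,\ldots\in\Omega$ and observes each $f(X_i)$ with independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$. It stops after an almost surely finite number $N$ of samples and returns a set $\hat S$. Its decisions may depend on the model parameters, on earlier observations, and on independent randomness. It travels the distance $D=\sum_{i<N}|X_{i+1}-X_i|$. We call it \emph{$\eps$-accurate} if $\bE|\hat S\triangle S|\le\eps$. Here $|\cdot|$ denotes volume, or $(d-1)$-dimensional area for a subset of a hyperplane. Taking infima over $\eps$-accurate policies, define
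\[
N^*(\eps)=\inf\bE N,\qquad D^*(\eps)=\inf\bE D,\qquad J^*(\eps)=\inf\,(T_s\bE N+T_t\bE D).
\]
Always $J^*\ge T_sN^*+T_tD^*$. The gap measures the conflict between the two resources.

\subsection{Related Work}

Guarantees for GP-LSE usually bound the number of samples from above in terms of the maximum information gain \cite{gotovos,truvar,inatsu}. TruVaR \cite{truvar} can include travel in its selection rule, but it does so one step at a time. Shekhar and Javidi \cite{shekhar} improve the upper bounds using hierarchical partitions. For the related problem of estimating a failure probability, the Bayes-optimal design is a dynamic program that is approximated by one-step rules \cite{bect12}, whose consistency is studied in \cite{bect19}.

For a fixed unknown function, minimax and instance-dependent sample bounds appear in \cite{castro,locatelli,mason}, and \cite{zheng} treats the identification of near-optimal regions. The closest algorithm to ours is that of Croci, Haji-Ali, and Powell \cite{croci}. It refines a cell when a local approximation comes within a level-dependent margin of the threshold, and we use this rule. The exponent $2+(d-1)/\nu$ in our sample count is the one these works suggest. Our contributions are the optimal distance, the leading constants, and their simultaneous attainment.

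Travel has been analyzed for one-dimensional search \cite{lipor,kearns} and for coarse-to-fine surveys \cite{singh}. Approximation algorithms are known for short tours that make the posterior variance small everywhere \cite{suryan,dutta}, and a problem of that type defines our constant $K_t$. We know of no earlier matching bounds on distance for GP-LSE, and of no leading constant for either resource.

We borrow several ideas. The Wiener filter calculation and the notion of screening come from the theory of kriging \cite{stein}. Lower bounds from disjoint bumps are standard \cite{castro}. Tiling a region with copies of a nearly optimal path follows the asymptotic theory of tours and networks \cite{bhh,mosconi}.

\section{Multiscale Search}

We first describe a coarse-to-fine search and show that it is optimal up to constants. We then add a final stage that attains the leading constant of $N^*$. Lastly, in the plane, we add an initial stage that attains the leading constant of $D^*$. Lemmas~\ref{lem:local}--\ref{lem:screen} are stated and proved in the Appendix.

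\subsection{Preliminaries}

The constants $c,C>0$ depend only on $d,\nu,\kappa,\gamma,\sigma$. The symbols $O$, $o$, and $\asymp$ may also depend on parameters fixed earlier in a proof, but never on the policy. We write $\|U\|_2=(\bE U^2)^{1/2}$ and $\Phi$ for the standard normal distribution function. A cube $Q$ has center $x_Q$ and concentric dilates $2Q$ and $3Q$. Set $k=d-1$, $\tau=\sqrt{2\log(1/\eps)}$, and
\[
g(h)^2=\int_{|\omega|\le1/h}\omega_1^2\,\psi(\omega)\,d\omega,\qquad M(h)=g(h)\,h^{1-d}.
\]
The function $g(h)$ is the typical slope of $f$ at scale $h$. As $h\to0$,
\[
g(h)\asymp h^{\nu-1}\ \ (\nu<1),\qquad g(h)^2\sim\kappa^2\log(1/h)\ \ (\nu=1),\qquad g(h)^2\to\frac{\kappa^2}{2(\nu-1)}\ \ (\nu>1).
\]
In particular, if $\nu\ge1$ then $g$ is slowly varying and $h^\nu=o(hg(h))$.

For $u(x)=\int e^{i\omega\cdot x}\hat u(\omega)\,d\omega$, let $\|u\|_\psi^2=\int|\hat u|^2/\psi$. This is the reproducing kernel norm of $f$, and we use the same notation for other spectral densities. Let $\psi_0(\omega)=A_d|\omega|^{-2\nu-d}\ge\psi(\omega)$. Then $\|u(\lambda\,\cdot)\|_{\psi_0}=\lambda^\nu\|u\|_{\psi_0}$. We use two standard facts.

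\step{(G1) Splitting.} If smooth functions $u_1,\dots,u_n$ have Gram matrix at most the identity, then the covariance minus $\sum u_i(x)u_i(y)$ is positive semidefinite. So we may write $f=f_0+\sum\xi_iu_i$, where the $\xi_i$ are independent standard normals, independent of the GP $f_0$.

Call a random variable \emph{shift-free} if it depends only on the noise and on differences $f(x)-f(y)$ with $x,y\in\Omega$. Splitting off one function that is a nonzero constant on $\Omega$ shows that, for shift-free $U$ and $U'\ge0$,
\begin{equation}\label{eq:shift}
\Pr\big(|f(x)+U-\gamma|\le U'\big)\le C\,\bE U'.
\end{equation}

\step{(G2) Posteriors.} The choices of a policy cancel in Bayes' rule. The posterior is therefore the Gaussian law that would result had the realized locations been fixed in advance. Denote its mean by $\mu(x)$ and its standard deviation by $s(x)$. The least conditional probability of misclassifying $x$ is $\Phi(-|\mu(x)-\gamma|/s(x))$. The root mean square error of any linear predictor, computed for the fixed design, is at least $s(x)$. Splitting off $u/\|u\|_\psi$ and revealing $f_0$ gives the converse bound
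\begin{equation}\label{eq:test}
s(x)^{-2}\le\|u\|_\psi^2+\sigma^{-2}\sum_{i\le N}u(X_i)^2\qquad\text{whenever }u(x)=1 .
\end{equation}

\subsection{Search Procedure}

Let $q=\lceil\nu\rceil$. To \emph{probe} a cube $Q$ of side $b$, take $\lceil\sigma^2b^{-2\nu}\rceil$ samples at each node of its regular grid of $(q+1)^d$ points. Let $P_Q$ be the polynomial of degree at most $q$ in each variable that interpolates the node averages, and put $e_Q=f-P_Q$. For the analysis, we draw the noise for all dyadic cubes in advance, so that $P_Q$ is defined whether or not $Q$ is visited. Both $e_Q$ and $\nabla P_Q$ are shift-free.

\begin{algorithm}[t]
\caption{Multiscale Search}
\label{alg:ms}
\begin{algorithmic}[1]
\STATE \textbf{Input:} dyadic sides $h_1>\dots>h_L=b$, margins $t_1,\dots,t_{L-1}$
\STATE Declare all cubes of side $h_1$ active
\FOR{each active cube $Q$, of side $h_j$, in depth-first order}
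\STATE Probe $Q$
\STATE If $j<L$, declare a subcube $Q'$ of side $h_{j+1}$ active when $\min_{Q'}|P_Q-\gamma|\le t_jh_j^\nu$
\STATE Classify the points of $Q$ outside its active subcubes by the sign of $P_Q-\gamma$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The search is given in Alg.~\ref{alg:ms}. It uses one of two schedules, each with a large parameter $\Lambda$.
\begin{itemize}
\item The \emph{planar schedule} applies when $d=2$ and $\nu>1$. Every margin equals $t=\Lambda\sqrt{\log(1/b)}$. The sides are $h_1=\lfloor t^{-1/\nu}\rfloor_2$ and $h_{j+1}=\max\{b,\lfloor\min(h_j/2,\,th_j^\nu)\rfloor_2\}$, where $\lfloor\cdot\rfloor_2$ rounds down to a power of two.
\item The \emph{standard schedule} applies otherwise. It has $h_j=2^{-j}$ and $t_j=\Lambda\sqrt{L-j}$.
\end{itemize}
In the plane each level costs about one trip along the boundary, which is why the planar schedule skips scales. Define
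\[
\bar D(\eps)=\begin{cases}
\eps^{1-(d-1)/\nu},&\nu<1,\ d\ge2,\\
\eps^{-(d-2)}\sqrt{\log(1/\eps)},&\nu=1,\ d\ge3,\\
\eps^{-(d-2)/\nu},&\nu>1,\ d\ge3,\\
(\log(1/\eps))^{3/2},&\nu=1,\ d=2,\\
(\log(1/\eps))^{1/(2\nu)},&\nu>1,\ d=2.
\end{cases}
\]
In the first three cases, $\bar D(h^\nu)\asymp hM(h)$.

\begin{prop}\label{prop:ms}
Fix a sufficiently large $\Lambda$. As $b\to0$, Alg.~\ref{alg:ms} has the following properties.
\begin{enumerate}
\item[(i)] Each point is misclassified before level $L$ with probability at most $Ce^{-c\Lambda^2}b^\nu$, and at level $L$ with probability at most $Cb^\nu$.
\item[(ii)] $\bE N=O(b^{-2\nu}M(b))$. If $\nu\ge1$, then $\bE N\le(C+o(1))b^{-2\nu}M(b)$, with $C$ independent of $\Lambda$.
\item[(iii)] The subcubes can be ordered so that $\bE D=O(\bar D(b^\nu))$.
\end{enumerate}
\end{prop}

\begin{proof}
If $P_Q$ misclassifies $x$ at level $j<L$, then $|f(x)-\gamma|\le|e_Q(x)|$ and $|e_Q(x)|>t_jh_j^\nu$. The variable $e_Q(x)$ is centered Gaussian. By \eqref{eq:shift} and Lemma~\ref{lem:local}(b), this event has probability at most $Ch_j^\nu e^{-ct_j^2}$. Summing over $j$ gives the first claim of (i). The same bound with zero margin gives the second.

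Let $n_j$ be the number of active cubes at level $j$. The set $\{x\in Q:|P_Q(x)-\gamma|\le t_jh_j^\nu\}$ is defined by boundedly many polynomial inequalities of bounded degree, so it has at most $C$ components \cite{milnor}. The active subcubes of $Q$ thus form at most $C$ connected clusters. Walking around a spanning tree of each cluster costs $Ch_j$ in total, plus $Ch_{j+1}$ per subcube. Hence
\begin{equation}\label{eq:counts}
N\le Cb^{-2\nu}\sum_jn_j,\qquad D\le C\sum_jh_jn_j .
\end{equation}
If $Q'\subset Q$ is active, then $|P_Q(x_{Q'})-\gamma|\le t_jh_j^\nu+Ch_{j+1}\sup_Q|\nabla P_Q|$. By \eqref{eq:shift} and Lemma~\ref{lem:local}(b),
\begin{equation}\label{eq:active}
\bE n_{j+1}\le Ch_{j+1}^{-d}\big(t_jh_j^\nu+h_{j+1}g(h_j)\big).
\end{equation}

For the standard schedule, put $\nu'=\min(\nu,3/2)$. Then $\bE n_j\le CM(h_j)+C\Lambda\sqrt{L-j+1}\,h_j^{\nu'-d}$. The sum over $j$ is at most $CM(b)+C\Lambda b^{\nu'-d}$. The last term is $O(M(b))$, and it is $o(M(b))$ when $\nu\ge1$. Likewise, $\sum h_j\bE n_j$ is $O(bM(b))$ if $d\ge3$ or $\nu<1$, and it is $O(L^{3/2})$ if $d=2$ and $\nu=1$.

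For the planar schedule, \eqref{eq:active} gives
\begin{equation}\label{eq:planar}
h_1n_1\le2t^{1/\nu},\qquad h_{j+1}\bE n_{j+1}\le C(1+th_j^{\nu-1}).
\end{equation}
After $O(\log t)$ levels we have $h_j\le t^{-2/(\nu-1)}$, and from then on $h_{j+1}\le\max\{b,h_j^{(1+\nu)/2}\}$. Hence $L=O(\log t)$ and $\sum h_j\bE n_j=O(t^{1/\nu})$. If $th_j^{\nu-1}>1$, then $h_{j+1}=h_j/2\ge t^{-1/(\nu-1)}/2$. So $\sum\bE n_j\le C/b+t^{O(1)}$. In both cases, (ii) and (iii) follow from \eqref{eq:counts}.
\end{proof}

\subsection{Optimal Distance in Every Dimension}

\begin{thm}\label{thm:order}
For all $d\ge2$ and $\nu>0$, we have $D^*(\eps)\asymp\bar D(\eps)$. For a suitable $b\asymp\eps^{1/\nu}$, Alg.~\ref{alg:ms} is $\eps$-accurate with $\bE D=O(D^*)$ and $\bE N=O(N^*)$. Thus $J^*\asymp T_sN^*+T_tD^*$, uniformly in $T_s,T_t\ge0$.
\end{thm}

\begin{proof}
By Prop.~\ref{prop:ms}, it suffices to show that every $\eps$-accurate policy has $\bE N\ge c\eps^{-2}M(\eps^{1/\nu})$ and $\bE D\ge c\bar D(\eps)$.

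\step{Step 1: Bumps.} Partition $\Omega$ into cubes of small side $h$, and put $a=h^\nu$. Let $Q^\circ$ be the concentric cube with half the side of $Q$. Let $\varphi_Q$ be rescaled copies of one smooth function with values in $[0,1]$, supported inside $Q$ and equal to one on $Q^\circ$. For $u=\sum c_Q\varphi_Q$ and an integer $n\ge\nu+d/2$,
\[
\|u\|_\psi^2\le Ch^{-2\nu-d}\int|\hat u|^2(1+h^2|\omega|^2)^n\le Ca^{-2}\sum c_Q^2 ,
\]
because the integral is a combination of squared $L^2$ norms of derivatives and the supports are disjoint. By (G1), $f=f_0+c_1a\sum\xi_Q\varphi_Q$ for a constant $c_1\in(0,1]$.

Let $N_Q$ count the samples in $Q$. Given $f_0$ and the data, $\xi_Q$ is Gaussian with variance at least $(1+N_Qa^2/\sigma^2)^{-1}$, and it is standard normal if $N_Q=0$. Its conditional mean $\bar\xi_Q$ satisfies $\bE[\bar\xi_Q^2\mid f_0]\le1$.

\step{Step 2: Many cubes need many samples.} Let $O_Q=|\{x\in Q^\circ:|f_0(x)-\gamma|\le a\}|$, so that $\bE O_Q\asymp ah^d$. For $x,y\in Q^\circ$, the variables $f_0(x)+f_0(y)$ and $f_0(x)-f_0(y)=f(x)-f(y)$ are independent. By Lemma~\ref{lem:local}(a), the density of $(f_0(x),f_0(y))$ is at most $C/(|x-y|g(h))$. Since $d\ge2$, this is integrable in $x$ and $y$, and $\sum_Q\bE O_Q^2\le Ca^2/M(h)$.

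Call $Q$ \emph{heavy} if $N_Q>\sigma^2/a^2$, and let $n_*$ count the heavy cubes. If $Q$ is not heavy and $|\bar\xi_Q|\le2$, each point counted by $O_Q$ is misclassified with conditional probability at least $c$. The Chebyshev and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:heavy}
\eps\ge c\sum_Q\bE\Big[O_Q\Big(\tfrac34-\mathbf 1\{Q\text{ heavy}\}\Big)\Big]\ge ca-Ca\sqrt{\bE n_*/M(h)}.
\end{equation}
Taking $a$ comparable to a large constant multiple of $\eps$ yields $\bE n_*\ge cM(h)$. This proves the bound on $\bE N$. A path of length $D$ meets at most $C(1+D/h)$ cubes, so also $\bE D\ge chM(h)$. This settles the distance unless $d=2$ and $\nu\ge1$. The case $d=2$, $\nu>1$ follows from Steps 1 and 2 of the proof of Thm.~\ref{thm:plane}, which do not use the present theorem.

\step{Step 3: The case $d=2$, $\nu=1$.} Fix a small constant $\alpha\le1/4$. Apply Step 1 separately to each $h=16^{-j}\in[\eps^\alpha,\tau^{-2}]$, and put $\Delta=c_1h\tau/2$. For $x\in Q^\circ$, let $U_x=\sup_{3Q}|f-f_0(x)|$. Call $x$ \emph{critical} if $f_0(x)-\gamma\in[\Delta/2,\Delta]$ and $U_x<\Delta/4$.

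Dudley's entropy bound \cite{adler} and Lemma~\ref{lem:local}(a) give $\|U_x\|_2\le Ch\sqrt{\log(1/h)}\le C\sqrt\alpha\,\Delta$. Regressing the process $f-f_0(x)$ on $f_0(x)$ gives $\bE[U_x\mid f_0(x)=z]\le C\|U_x\|_2$ for $|z|\le|\gamma|+1$. For small $\alpha$, it follows that $x$ is critical with probability at least $c\Delta$.

If $N_Q=0$ and $|f_0(x)-\gamma|\le\Delta$, then $x$ is misclassified with conditional probability at least $\Phi(-\tau/2)\ge\sqrt\eps$. Such points therefore have expected area at most $\sqrt\eps=o(\Delta)$. Hence, in expectation, at least $c\Delta/h^2$ squares contain both a sample and a critical point.

For each such square, $3Q$ lies in $\mathcal B_h=\{\Delta/4<f-\gamma<2\Delta\}$. Unless $X_1\in3Q$, the path has length at least $h$ inside $3Q$. No point lies in more than $16$ of the squares $3Q$. So the expected length of the path in $\mathcal B_h$ is at least $c\Delta/h-Ch\ge c\tau$. The sets $\mathcal B_h$ are disjoint, and there are at least $c\tau^2$ values of $h$. Thus $\bE D\ge c\tau^3$.
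\end{proof}

\subsection{Exact Number of Samples}

Integrating $\psi_0$ over its last coordinate gives $\psi_1(\omega')=A_k|\omega'|^{-2\nu-k}$ on $\bR^k$. Put
\[
\beta=\frac{\nu}{2\nu+k},\qquad
v(\rho)=\int_{\bR^k}\frac{d\omega'}{1/\psi_1(\omega')+(2\pi)^k\rho}=V\rho^{-2\beta},\qquad
V=\frac{2\pi^{1+k/2}\,(2\pi)^{-2\beta k}A_k^{1-2\beta}}{\Gamma(k/2)\,(2\nu+k)\sin(2\pi\beta)} .
\]
The function $v(\rho)$ is the error variance of the Wiener filter on a hyperplane sampled with density $\rho$ and unit noise. With $Z\sim\mathcal N(0,I_d)$, define
\[
p=\frac{e^{-\gamma^2/2}}{\sqrt{2\pi}},\qquad r=\frac{\beta}{1+\beta},\qquad
m=\bE|Z|^r=\frac{2^{r/2}\,\Gamma((d+r)/2)}{\Gamma(d/2)},\qquad c_0=\sqrt{2V/\pi}.
\]

\begin{thm}\label{thm:samples}
For $d\ge2$ and $\nu\ge1$,
\begin{equation}\label{eq:samples}
N^*(\eps)\sim\sigma^2\,g(\eps^{1/\nu})\,pm\,\Big(\frac{c_0\,pm}{\eps}\Big)^{2+(d-1)/\nu}.
\end{equation}
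For each $\eta>0$ and small $\eps$, some $\eps$-accurate policy has $\bE N\le(1+\eta)N^*$ and $\bE D=O(D^*)$.
\end{thm}

\begin{proof}
For a small scale $h$, write $a=h^\nu$, $g=g(h)$, and $\bar N=\sigma^2g\,h^{-2\nu-k}$. Let $\rho(z)=|z|^{r-1}$, so that
\begin{equation}\label{eq:rho}
|z|\rho(z)=\rho(z)^{-\beta}=|z|^r .
\end{equation}
We show that $(pm+o(1))\bar N$ samples are necessary for error $c_0pma$ and sufficient for error $(c_0pm+o(1))a$. Since $g$ is slowly varying, this gives \eqref{eq:samples}. Fix a small $\eta>0$. Steps 1--3 prove necessity.

\step{Step 1: Reveal the low frequencies.} Choose a compact annulus $\mathcal Z\subset\bR^d\setminus\{0\}$ with $\bE[|Z|^r;Z\in\mathcal Z]\ge(1-\eta)m$. Take $u$ from Lemma~\ref{lem:wiener}(b). For $z\in\mathcal Z$, let $u_z$ be $u(\rho(z)^{1/(2\nu+k)}\,\cdot)$, rotated so that its last axis points along $z$. These functions are supported in one ball, of radius $R_0$. Write $\rho=\rho(z)$ and $v=v(\rho)$. By scaling, for every hyperplane $H$ orthogonal to $z$,
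\begin{equation}\label{eq:uz}
v\|u_z\|_{\psi_0}^2\le(1+\eta)(1-2\beta),\qquad v\rho\int_Hu_z^2\le2\beta(1+\eta).
\end{equation}

For $\delta\in(0,1)$, write $f=F+W$, where $F$ and $W$ are independent stationary GPs and $W$ has spectral density
\[
\psi_W(\omega)=A_d\big(\kappa^2+\max(|\omega|,\delta/h)^2\big)^{-\nu-d/2}.
\]
As $h\to0$, $a^2\|u_z(\cdot/h)\|_{\psi_W}^2$ tends to $A_d^{-1}\int|\hat u_z|^2\max(|\omega|,\delta)^{2\nu+d}$, uniformly on $\mathcal Z$. Fix $\delta$ so small that, for small $h$,
\begin{equation}\label{eq:energy}
va^2\|u_z(\cdot/h)\|_{\psi_W}^2\le1-2\beta+2\eta .
\end{equation}
Reveal $F$ to the sensor. Write $\bE_F$ for expectation given $F$, and $\mu,s$ for the posterior mean and standard deviation of $W$.

Partition $\Omega$ into cubes with side in $[Rh,2Rh]$. Let $Q^-$ consist of the points of $Q$ farther than $R_0h$ from its boundary, and fix $R$ so that $|Q^-|\ge(1-\eta)|Q|$. In a given cube, let $G=\nabla F(x_Q)$, $z=G/g$, and $H=\{x:F(x_Q)+G\cdot(x-x_Q)=\gamma\}$.

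By Lemma~\ref{lem:local}(d) and Gaussian regression, $(\nabla F-G)/g$ is the sum of a linear function of $(F(x_Q),z)$, with coefficients uniformly $o(1)$ on $Q$, and an independent process $\Theta$ with $\bE\sup_Q|\Theta|\to0$. Choose $\delta_h\to0$ with $\Pr(\sup_Q|\Theta|\le\delta_h)\to1$. Call $Q$ \emph{good} if this event holds, $z\in\mathcal Z$, and $H$ meets $Q$. In a good cube $F(x_Q)$ is bounded, so $\sup_Q|\nabla F-G|=o(|G|)$ uniformly.

\step{Step 2: From error to standard deviation.} Let $Q$ be good, let $y\in H\cap Q^-$, and fix $\lambda>0$. We have $F(y)=\gamma+o(hg)$ and $a=o(hg)$. So for $|\zeta|\le\lambda$, the normal to $H$ through $y$ contains a point $x_\zeta$ with
\[
F(x_\zeta)=\gamma+a\zeta,\qquad|x_\zeta-y|=o(h),\qquad|dx_\zeta/d\zeta|=(1+o(1))a/|G|.
\]
By Lemma~\ref{lem:local}(d), $\|W(y)\|_2\asymp a$ and $\|W(x_\zeta)-W(y)\|_2=o(a)$. Given $F$, the signs of $f(x_\zeta)-\gamma$ and $a\zeta+W(y)$ thus differ with probability $o(1)$. Hence $x_\zeta$ is misclassified with probability at least
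\[
\bE_F\,\Phi\big(-|a\zeta+\mu(y)|/s(y)\big)-o(1).
\]
The integral of the first term over $\zeta\in\bR$ is $\sqrt{2/\pi}\,\bE_Fs(y)/a$. That term is at most $\Phi(-a|\zeta|/\|W(y)\|_2)$, the error of guessing without data, so its tails are uniformly integrable. The normal segments are disjoint and lie in $Q$. Letting $\lambda\to\infty$ slowly gives
\begin{equation}\label{eq:surface}
\frac{\bE_F|(\hat S\triangle S)\cap Q|}{a}\ge\frac1{|G|}\int_{H\cap Q^-}\Big(\sqrt{2/\pi}\,\frac{\bE_Fs(y)}a-o(1)\Big)dy .
\end{equation}

\step{Step 3: From standard deviation to samples.} The AM--GM inequality gives $s/a\ge\frac12\sqrt v\,(3-va^2/s^2)$. Apply \eqref{eq:test} to $W$ with the function $u_z((\cdot-y)/h)$, which vanishes outside $Q$, and integrate over $y$. The second bound in \eqref{eq:uz} limits the contribution of each sample, wherever it is placed. With \eqref{eq:energy}, we obtain for every realized design
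\[
\int_{H\cap Q^-}\frac{s(y)}a\,dy\ge\sqrt v\,\Big[(1+\beta-\eta)|H\cap Q^-|-(1+\eta)\beta\,\frac{N_Qa^2h^k}{\sigma^2\rho}\Big].
\]
Substitute this into \eqref{eq:surface} and use \eqref{eq:rho}. The coefficient of $N_Q$ no longer depends on $z$, and every cube satisfies
\[
\bE_F\Big[\frac{|(\hat S\triangle S)\cap Q|}a+(1+\eta)\beta c_0\frac{N_Q}{\bar N}\Big]
\ge\mathbf 1\{Q\text{ good}\}\big(c_0(1+\beta-\eta)|z|^r-o(1)\big)\frac{|H\cap Q^-|}{|G|}.
\]
Take expectations using Lemma~\ref{lem:rice} and the independence of $\Theta$, and sum over $Q$:
\[
\frac{\bE|\hat S\triangle S|}a+(1+\eta)\beta c_0\frac{\bE N}{\bar N}\ge c_0pm(1+\beta-\eta)(1-\eta)^2-o(1).
\]
As $\eta$ is arbitrary, error at most $c_0pma$ forces $\bE N\ge(pm-o(1))\bar N$.

\step{Step 4: A matching policy.} For a finite family $\mathcal K$ of the kernels in Lemma~\ref{lem:wiener}(a), let $v_{\mathcal K}(\rho)=\min_{K\in\mathcal K}\big(B(K)+\rho^{-1}\int K^2\big)$. Apply that lemma at all rational $\rho$, and use monotonicity in $\rho$ and dominated convergence. This gives a finite family with
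\begin{equation}\label{eq:family}
\bE\sqrt{v_{\mathcal K}(\rho(Z))}\le(1+\eta)\sqrt V\,m .
\end{equation}
Now let $R_0$ bound the support radii of these kernels. We choose a large $R$, then a large $\Lambda$, and then a small $\delta$.

Run Alg.~\ref{alg:ms} with $b\in[Rh,2Rh]$. By Prop.~\ref{prop:ms}, it takes at most $CR^{-2\nu-k}\bar N\le\eta\bar N$ samples in expectation. Its error before level $L$ is at most $Ce^{-c\Lambda^2}R^\nu a\le\eta a$.

In each active cube $Q$ of level $L$ with $2Q\subset\Omega$, replace the last classification by the following \emph{boundary stage}. Let $\ell_Q$ be the first-order Taylor polynomial of $P_Q$ at $x_Q$. Put $G=\nabla\ell_Q$, $H=\{\ell_Q=\gamma\}$, and $\rho=\rho(G/g)$. Lay a cubic lattice of spacing $\delta h$ in $H$. Take $\lceil\sigma^2\rho\,\delta^k/a^2\rceil$ samples at each lattice point within distance $(R_0+1)h$ of $Q$. Classify $Q$ by the posterior mean given $P_Q$ and these samples.

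For large $R$ and small $\delta$, the lattice cells of these points lie in a fixed cube $Q^+\subset2Q$ with $|Q^+|\le(1+\eta)|Q|$. So there are at most $|H\cap Q^+|/(\delta h)^k$ points. By Lemmas~\ref{lem:local}(c) and~\ref{lem:rice} and \eqref{eq:rho}, the expected number of new samples is at most
\[
\sum_Q\bE\Big[\Big(\frac{\sigma^2\rho\,\delta^k}{a^2}+1\Big)\frac{|H\cap Q^+|}{(\delta h)^k}\Big]\le(1+\eta)(pm+o(1))\bar N .
\]
Each cube has $O(1)$ lattice points, so the added expected distance is $O(b\,\bE n_L)=O(bM(b))$. The cubes with $2Q\not\subset\Omega$ have total volume $O(b)$ and contribute error $o(a)$.

\step{Step 5: Posterior variance.} Let $x\in Q$ lie within $\delta h$ of $H$, and let $y$ be its projection on $H$. By (G2), we may treat the design as fixed. Identify $H-y$ with $\bR^k$. For $K\in\mathcal K$, predict $f(x)$ by
\[
P_Q(x)+\sum_i\delta^kK\big((y_i-y)/h\big)\big(\bar Y_i-P_Q(y_i)\big),
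\]
where $\bar Y_i$ is the average at the lattice point $y_i$. Let $o_\delta(1)$ denote terms that vanish as $\delta\to0$, uniformly in $h$, $x$, $H$, and $\rho$. The new noise contributes variance at most $a^2\rho^{-1}(\int K^2+o_\delta(1))$. By Lemma~\ref{lem:local}(b), the rest of the error is within $o_\delta(1)a$, in $\|\cdot\|_2$, of
\[
e_Q(y)-\int K(w)e_Q(y+hw)\,dw=f(y)-\int K(w)f(y+hw)\,dw .
\]
The equality holds because $K$ reproduces $P_Q$. Since $\psi\le\psi_0$, the right side has variance at most $a^2B(K)$, and $B(K)>0$. For small $\delta$, the posterior standard deviation therefore satisfies
\begin{equation}\label{eq:sbar}
s(x)\le\bar s(G/g),\qquad\bar s(z)=(1+\eta)\,a\sqrt{v_{\mathcal K}(\rho(z))}.
\end{equation}

\step{Step 6: Error of the boundary stage.} It suffices to bound the error of this stage as if it were run whether or not $Q$ is active. Fix $x\in Q$. Given $P_Q$, $f(x)$ has law $\mathcal N(\mu_1,s_1^2)$, where $s_1=O(a)$ is deterministic. The conditional error probability at $x$ is $\Psi(\mu_1-\gamma,s(x))$. Here $\Psi(\zeta,s)$ is the probability that $\zeta+\mathsf B(s_1^2-s^2)$ and $\zeta+\mathsf B(s_1^2)$ differ in sign, for a standard Brownian motion $\mathsf B$. This is the Bayes error of predicting the second sign from the path up to time $s_1^2-s^2$, so it is nondecreasing in $s\in[0,s_1]$. Moreover,
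\[
\Psi(\zeta,s)\le\Phi(-|\zeta|/s_1),\qquad\int\Psi(\zeta,s)\,d\zeta=\sqrt{2/\pi}\,s .
\]
By Lemma~\ref{lem:local}(c), $\|\mu_1-\ell_Q(x)\|_2\le\|f(x)-\ell_Q(x)\|_2=o(hg)$, and the covariance of $(\mu_1,G/g)$ tends to the identity.

Let $w=\sqrt{ahg}$, so that $a=o(w)$ and $w=o(hg)$. The event $|\mu_1-\gamma|>w$ contributes at most $C\int_{|\zeta|>w}\Phi(-|\zeta|/s_1)\,d\zeta=o(a)$. Given $\mu_1=\gamma+\zeta$ with $|\zeta|\le w$, the distance $|\ell_Q(x)-\gamma|/|G|$ from $x$ to $H$ exceeds $\delta h$ with probability $o(1)$, uniformly. This event also contributes $o(a)$.

On the remaining event, \eqref{eq:sbar} holds. Integrate against the joint density of $(\mu_1,G/g)$, first in $\zeta$. By dominated convergence and \eqref{eq:family}, the contribution is at most
\[
(p+o(1))\sqrt{2/\pi}\;\bE\bar s(Z)\le\big((1+\eta)^2c_0pm+o(1)\big)a .
\]
The policy thus has error at most $(c_0pm+C\eta)a$ and $\bE N\le(pm+C\eta)\bar N$. Its expected distance is $O(\bar D(a))$, which is $O(D^*)$ by Thm.~\ref{thm:order}.
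\end{proof}

\subsection{Exact Cost in the Plane}

Let $d=2$ and $\nu>1$. To be confident about the class of $x$, the sensor must reduce $s(x)$ to about $|f(x)-\gamma|/\tau$. The distance this takes is governed by a deterministic problem.

\begin{defn}
For a finite set $X\subset\bR^2$, let
\[
s_X(x)=\sup\{u(x):u\in C_c^\infty(\bR^2),\ \|u\|_{\psi_0}\le1,\ u=0\text{ on }X\}.
\]
Let $\mathcal L(\zeta)$ be the infimum of the lengths of paths through finite sets $X\subset[0,1]^2$ such that $s_X\le\zeta$ on $[0,1]^2$. The \emph{survey constant} is $\theta=\liminf_{\zeta\to0}\zeta^{1/\nu}\mathcal L(\zeta)$.
\end{defn}

The function $s_X$ is the noiseless kriging error for the spectrum $\psi_0$, and $s_{\lambda X}(\lambda x)=\lambda^\nu s_X(x)$. A single bump shows that $s_X(x)\ge c\operatorname{dist}(x,X)^\nu$. An admissible path must therefore come within $C\zeta^{1/\nu}$ of every point, so $\theta>0$. If $X$ contains the probing nodes of a square of side $\lambda$, then $s_X\le C\lambda^\nu$ on that square, by \eqref{eq:interp} and Cauchy--Schwarz. So $\theta<\infty$. By scaling, $\theta/\kappa$ depends only on $\nu$.

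\begin{thm}\label{thm:plane}
Let $d=2$ and $\nu>1$. Then
\begin{equation}\label{eq:distance}
D^*(\eps)\sim\theta\;\bE\big[|f(0)-\gamma|^{-1/\nu}\big]\,\big(2\log(1/\eps)\big)^{1/(2\nu)} .
\end{equation}
One family of $\eps$-accurate policies has both $\bE N\sim N^*$ and $\bE D\sim D^*$. Consequently $J^*=(1+o(1))(T_sN^*+T_tD^*)$ uniformly in $T_s,T_t\ge0$, and \eqref{eq:headline} holds with the constants given by \eqref{eq:samples} and \eqref{eq:distance}.
\end{thm}

\begin{proof}
The expectation in \eqref{eq:distance} is finite because $\nu>1$. Steps 1 and 2 prove the lower bound.

\step{Step 1: The length needed in one square.} Fix a square $Q\subset\Omega$ of side $b$. We claim that if $s\le\zeta$ on $Q$, then the length $D_Q$ of the path in the interior of $Q$ satisfies
\begin{equation}\label{eq:onesquare}
D_Q\ge(\theta-o(1))\,b^2\zeta^{-1/\nu}\qquad(\zeta\to0),
\end{equation}
uniformly over designs. The difficulty is that samples outside $Q$ also carry information about $Q$.

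Fix $\eta>0$. Let $\chi$ be smooth, with values in $[0,1]$, supported in the interior of $Q$, and equal to one on $Q$ except in a frame of width $\eta b$ along $\partial Q$. Take the finite set $Y$ from Lemma~\ref{lem:screen}. Let $X'$ consist of $Y$, the sample locations in the interior of $Q$, and a grid of spacing of order $\zeta^{1/\nu}$ that makes $s_{X'}\le\zeta$ on the frame.

If $u$ vanishes on $X'$, then $\chi u$ vanishes at every sample location. By \eqref{eq:test} and Lemma~\ref{lem:screen},
\[
|\chi(x)u(x)|\le s(x)\|\chi u\|_\psi\le(1+\eta)\zeta\|u\|_{\psi_0},\qquad x\in Q.
\]
Hence $s_{X'}\le(1+\eta)\zeta$ on all of $Q$.

Take the arcs of the path inside $Q$, extend the at most two loose ends to $\partial Q$, and add $\partial Q$ itself. Doubling some disjoint boundary arcs makes all degrees even. An Euler circuit then visits the samples inside $Q$ with length at most $D_Q+10b$. So some path through $X'$ has length at most $D_Q+C\eta b^2\zeta^{-1/\nu}+O(1)$. By scaling, its length is at least $b\,\mathcal L((1+\eta)\zeta b^{-\nu})$. Letting $\zeta\to0$ and then $\eta\to0$ proves \eqref{eq:onesquare}.

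\step{Step 2: Accuracy forces a small variance everywhere.} Fix $\eta\in(0,1)$ and consider any $\eps$-accurate policy. Since $\nu>1$, $f$ is continuously differentiable, and $\Xi=\sup_\Omega(|f-\gamma|+|\nabla f|)$ is integrable \cite{adler}. Both $\sup|\mu-\gamma|$ and the Lipschitz constant of $\mu$ are at most $\bar\Xi=\bE[\Xi\mid\text{data}]$. Also $|s(x)-s(y)|\le\|f(x)-f(y)\|_2\le C|x-y|$. By Markov's inequality, with probability tending to one,
\begin{equation}\label{eq:event}
\bar\Xi\le\sqrt\tau\qquad\text{and}\qquad\int_\Omega\Phi(-|\mu-\gamma|/s)\le\tau\eps .
\end{equation}

Suppose that \eqref{eq:event} holds and $\tau s(x_0)>|\mu(x_0)-\gamma|+\eta$ for some $x_0$. Within distance $\tau^{-2}$ of $x_0$ we then have $\tau s\ge|\mu-\gamma|+\eta/2$, and so $|\mu-\gamma|/s\le\tau-\eta\sqrt\tau/4$. Because $\eps=e^{-\tau^2/2}$, the integral in \eqref{eq:event} is at least $c\tau^{-4}\Phi(-\tau+\eta\sqrt\tau/4)>\tau\eps$ for small $\eps$. This is a contradiction.

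Thus \eqref{eq:event} implies $\tau s\le|\mu-\gamma|+\eta$ on $\Omega$, and in particular $s\le2/\sqrt\tau$. Since always $s\le1$, we get $\bE\int(\mu-f)^2=\bE\int s^2\to0$. The Lipschitz constant of $\mu-f$ has bounded mean, so $\sup|\mu-f|\to0$ in probability. With probability tending to one, therefore, $\tau s\le|f-\gamma|+2\eta$ on $\Omega$.

Apply \eqref{eq:onesquare} to each square of a fixed partition with side $b$. With probability tending to one,
\[
D\ge(\theta-\eta)\,\tau^{1/\nu}\sum_Qb^2\Big(\max_Q|f-\gamma|+2\eta\Big)^{-1/\nu}.
\]
The sum is bounded. Take expectations, and let $\eps\to0$, then $b\to0$, and then $\eta\to0$. This gives the lower bound in \eqref{eq:distance}.

\step{Step 3: A survey pattern.} Fix $\eta>0$. Take the policy constructed for Thm.~\ref{thm:samples}, tuned to have error at most $(1-\eta)\eps$ and $\bE N\le(1+C\eta)N^*$. This fixes $\Lambda$, and its margin satisfies $t\asymp\tau$. We precede it by a \emph{survey stage} with a new small parameter $\alpha$.

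Choose $\zeta$ and a finite set $X\subset[0,1]^2$ with $s_X\le\zeta$ on $[0,1]^2$, lying on a path whose length $l$ satisfies $\zeta^{1/\nu}(l+3)\le\theta+\alpha$. By the Hahn--Banach theorem, each $x\in[0,1]^2$ has weights $w_y(x)$ with
\[
\Big|u(x)-\sum_{y\in X}w_y(x)u(y)\Big|\le\zeta\|u\|_{\psi_0}\qquad\text{for all }u\in C_c^\infty .
\]
Testing with a fixed function that is one at $y$ and zero on the rest of $X$ bounds $w_y(x)$ uniformly in $x$.

Scale this pattern to a square of side $\lambda\le1$. We have $\|\cdot\|_{\psi_0}\le\|\cdot\|_\psi$, and $C_c^\infty$ is dense in the reproducing kernel space. So the same weights predict $f$ from exact values with root mean square error at most $\zeta\lambda^\nu$. Taking $O(\lambda^{-2\nu})$ noisy samples at each point therefore gives $s\le(1+\alpha)\zeta\lambda^\nu$ on that square.

\step{Step 4: The survey stage.} Partition $\Omega$ into squares of dyadic side $h_0\asymp\tau^{-1/(2\nu)}$. Probe each square $Q$ and set
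\[
\Delta_Q=\max\{\alpha,\ |P_Q(x_Q)-\gamma|-\alpha\},\qquad
n_Q=\Big\lceil h_0\big((1+\alpha)\zeta\tau/\Delta_Q\big)^{1/\nu}\Big\rceil .
\]
Tile $Q$ with $n_Q^2$ copies of the pattern and sample them as in Step 3. The posterior given the data from $Q$ then has standard deviation at most $\Delta_Q/\tau$ on $Q$. Let $\mu_Q$ be its mean. If $|\mu_Q-\gamma|\ge\Delta_Q$ throughout $Q$, classify $Q$ by $\mu_Q$. Otherwise call $Q$ \emph{undecided}.

This stage takes $\tau^{O(1)}=o(N^*)$ samples and makes error at most $\Phi(-\tau)=o(\eps)$. Visit tiles and squares row by row in alternating directions. The distance is at most $\sum_Qn_Qh_0(l+3)+O(1/h_0)$. By Lemma~\ref{lem:local}(b), $\|P_Q(x_Q)-f(x_Q)\|_2\to0$, so the expected distance is at most
\[
\Big((1+\alpha)^{1/\nu}(\theta+\alpha)\,\bE\big[\max\{\alpha,|f(0)-\gamma|-\alpha\}^{-1/\nu}\big]+o(1)\Big)\tau^{1/\nu}.
\]
As $\alpha\to0$, the coefficient tends to the one in \eqref{eq:distance}. Here dominated convergence applies because $\max\{\alpha,x-\alpha\}\ge x/2$.

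We also have $\bE\sup_Q|\mu_Q-f(x_Q)|\le Ch_0^\nu+h_0\bE\Xi\to0$. If this supremum and $|P_Q(x_Q)-f(x_Q)|$ are at most $\alpha/2$, and $|f(x_Q)-\gamma|\ge3\alpha$, then $Q$ is classified. So for small $\eps$, each square is undecided with probability at most $C\alpha$.

\step{Step 5: The undecided squares.} Run Alg.~\ref{alg:ms} and its boundary stage with fresh noise, starting only from the level-one squares inside undecided squares. This only removes samples and classifications from the unrestricted run, so the bounds on its error and sample count still hold.

Travel between undecided squares costs $O(1/h_0)$, and the boundary stage adds $O(bM(b))=O(1)$ in expectation. Fix an integer $i$. For small $\eps$, the first $i$ levels have $h_j=2^{1-j}h_1$ and $\bE n_j\le C\alpha h_j^{-2}$. Using \eqref{eq:planar} for the later levels gives
\[
\sum_jh_j\bE n_j\le C\big(\alpha2^i+2^{-i(\nu-1)}\big)t^{1/\nu}+O(\log t).
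\]
Choose $i$ large and then $\alpha$ small. By \eqref{eq:counts}, the expected distance after the survey is at most $\eta\tau^{1/\nu}$.

The combined policy is $\eps$-accurate for small $\eps$, and both of its costs are within a factor $1+C\eta$ of the lower bounds. Letting $\eta\to0$ sufficiently slowly completes the proof.
\end{proof}

\section{Example \& Design Consequences}

Take the planar Mat\'ern field with $\nu=3/2$ and $\gamma=0$. Then $\beta=3/8$, $V=\kappa^{3/4}/2$, $g\to\kappa$, and $m=2^{3/22}\Gamma(25/22)$. Theorems~\ref{thm:samples} and~\ref{thm:plane} give
\[
N^*(\eps)\sim\frac{(pm)^{11/3}}{\pi^{4/3}}\,\sigma^2\kappa^2\eps^{-8/3}\approx0.0084\,\sigma^2\kappa^2\eps^{-8/3},\qquad
D^*(\eps)\sim\frac{\Gamma(1/6)}{\sqrt\pi}\,\theta\,(\log(1/\eps))^{1/3}.
\]

The construction also shows how to allocate effort, which is the counterpart in our model of the question about transects in \cite{kearns}. In the plane with $\nu>1$, the policy measures the boundary at sites spaced of order $\eps^{1/\nu}$ apart, with of order $\eps^{-2}$ samples per site. The number of samples per unit length is proportional to the estimated slope raised to the power $-(2\nu+1)/(3\nu+1)$, so flat parts of the boundary receive the most effort. Away from the boundary, the path length per unit area is about $\theta(\tau/|f-\gamma|)^{1/\nu}$.

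Adaptivity is essential for both resources. If the locations are fixed in advance, the heavy cubes are deterministic, and the first inequality in \eqref{eq:heavy} forces $n_*\ge ch^{-d}$. Such a design needs at least $c\eps^{-2-d/\nu}$ samples and distance $c\eps^{-(d-1)/\nu}$. In the example, these bounds are $c\eps^{-10/3}$ and $c\eps^{-2/3}$.

\section{Conclusions \& Future Work}

We have determined, to leading order, the optimal cost of level set estimation by a mobile sensor for differentiable Mat\'ern fields in the plane. A single policy is asymptotically optimal for every ratio of travel time to sampling time. In all other dimensions $d\ge2$ and for all $\nu>0$, the two resources can be minimized together up to constant factors.

Several questions remain. We have no closed form for $\theta$, and we do not know whether nearly parallel transects attain it. The leading constant of $D^*$ is open when $d\ge3$ or $\nu\le1$, and so is that of $N^*$ when $\nu<1$. Our results are asymptotic, concern expected costs, and assume a known kernel. Hard budgets, estimated kernels, and the squared exponential kernel used in the experiments of \cite{kearns} are not covered.

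\appendix[Proofs of Technical Results]

\begin{lemma}\label{lem:local}
Let $Q$ have side $b\le1$, and let $\vartheta$ denote functions with $\vartheta(0+)=0$.
\begin{enumerate}
\item[(a)] $\|f(x)-f(y)\|_2\asymp|x-y|\,g(|x-y|)$ for bounded $|x-y|$.
\item[(b)] For $x,y\in2Q$, we have $\|e_Q(x)\|_2\le Cb^\nu$ and $\|e_Q(x)-e_Q(y)\|_2\le b^\nu\vartheta(|x-y|/b)$. Also $\bE\sup_Q|\nabla P_Q|\le Cg(b)$.
\item[(c)] Let $\nu\ge1$, and let $\ell_Q$ be the first-order Taylor polynomial of $P_Q$ at $x_Q$. As $b\to0$, $\|f(x)-\ell_Q(x)\|_2=o(bg(b))$ uniformly on $Q$, and the covariance of $(\ell_Q(x_Q),\nabla\ell_Q/g(b))$ tends to $I_{d+1}$.
\item[(d)] Let $\nu\ge1$, $b\asymp h\to0$, and $f=F+W$ as in the proof of Thm.~\ref{thm:samples}, with $\delta$ fixed. Then $\|W(x)\|_2\asymp h^\nu$ and $\|W(x)-W(y)\|_2\le h^\nu\vartheta(|x-y|/h)$. The covariance of $(F(x_Q),\nabla F(x_Q)/g(h))$ tends to $I_{d+1}$, and $\|\sup_Q|\nabla F-\nabla F(x_Q)|\,\|_2=o(g(h))$.
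\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\lambda=|x-y|$. The variance is $2\int(1-\cos\omega\cdot(x-y))\psi$. Frequencies $|\omega|\le1/\lambda$ contribute an amount of order $\lambda^2g(\lambda)^2$. The others contribute $O(\lambda^{2\nu})=O(\lambda^2g(\lambda)^2)$.

(b) Let $E_x(\omega)$ be the error at $x$ in interpolating $e^{i\omega\cdot x}$ from the nodes of $Q$. By Taylor's theorem, $|E_x(\omega)|\le C\min(1,b|\omega|)^{q+1}$. Since $q+1>\nu$,
\begin{equation}\label{eq:interp}
\int|E_x|^2\psi_0\le Cb^{2\nu}.
\end{equation}
Also $|E_x-E_y|\le C(1+b|\omega|)|x-y|/b$. Rescaling and dominated convergence give the bound on increments. The node averages have noise of standard deviation at most $b^\nu$, so the interpolated noise obeys the same bounds. Finally, by (a), the coefficients of $P_Q-f(x_Q)$ in the variable $(x-x_Q)/b$ are $O(bg(b))$ in $\|\cdot\|_2$. This bounds the gradient.

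(c) We have
\begin{equation}\label{eq:flat}
\int\min(1,b|\omega|)^4\,\psi=o\big(b^2g(b)^2\big).
\end{equation}
For $\nu=1$, the integral is $O(b^2)$ and $g\to\infty$. For $\nu>1$, divide by $b^2$ and use dominated convergence with the bound $|\omega|^2\psi$.

Let $F_b$ be the part of $f$ with frequencies $|\omega|\le1/b$, and let $\ell^\circ(x)=f(x_Q)+\nabla F_b(x_Q)\cdot(x-x_Q)$. The vector $(f(x_Q),\nabla F_b(x_Q)/g(b))$ is standard normal. By \eqref{eq:flat}, $\|f(x)-\ell^\circ(x)\|_2=o(bg(b))$ on $Q$. Interpolation reproduces $\ell^\circ$, and $b^\nu=o(bg(b))$. So all coefficients of $P_Q-\ell^\circ$ in the variable $(x-x_Q)/b$ are $o(bg(b))$ in $\|\cdot\|_2$. Both claims follow.

(d) The field $W(h\,\cdot)/h^\nu$ has spectral density $A_d(\kappa^2h^2+\max(|\omega|,\delta)^2)^{-\nu-d/2}$, which increases to an integrable function as $h\to0$. This gives the claims on $W$, and also $\operatorname{Var}F(x)\to1$.

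The spectral density of $F$ is radial and supported in $|\omega|\le\delta/h$. So the components of $(F,\nabla F)(x_Q)$ are uncorrelated, and $\operatorname{Var}\partial_1F=g(h)^2-O(h^{2\nu-2})\sim g(h)^2$. For each fixed $j\ge2$, \eqref{eq:flat} gives $h^{j-1}\|\,|\nabla^jF(x)|\,\|_2=o(g(h))$. The Sobolev inequality on the rescaled cube then bounds $\|b\sup_Q|\nabla^2F|\,\|_2$ by $o(g(h))$.
\end{proof}

The next lemma is Rice's formula for an affine function.

\begin{lemma}\label{lem:rice}
Let $(U,G/g(h))$ be centered Gaussian with covariance tending to $I_{d+1}$ as $h\to0$. Let $H=\{x:U+G\cdot(x-x_0)=\gamma\}$, and let $\mathcal A$ be a cube contained in a ball of radius $O(h)$ about $x_0$. If $0\le\chi(z)\le C(1+|z|)$, then
\[
\bE\big[\chi(G/g(h))\,|H\cap\mathcal A|/|G|\big]=|\mathcal A|\,\big(p\,\bE\chi(Z)+o(1)\big).
\]
\end{lemma}

\begin{proof}
Let $\phi_h$ be the density of $(U,G/g(h))$. As $U$ varies with $G$ fixed, the hyperplanes $H$ slice $\mathcal A$. By Fubini's theorem, the left side equals $\int_{\mathcal A}\int\chi(z)\,\phi_h\big(\gamma-g(h)z\cdot(x-x_0),z\big)\,dz\,dx$. Since $hg(h)\to0$, dominated convergence applies.
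\end{proof}

\begin{lemma}\label{lem:wiener}
\begin{enumerate}
\item[(a)] Consider real $K\in C_c^\infty(\bR^k)$ with $\int KP=P(0)$ for all polynomials $P$ of degree at most $dq$. Put $\tilde K(\omega')=\int K(w)e^{i\omega'\cdot w}dw$ and $B(K)=\int|1-\tilde K|^2\psi_1$. Then $\inf_K\big(B(K)+\rho^{-1}\int K^2\big)\le v(\rho)$ for every $\rho>0$.
\item[(b)] Let $I(u)=\sup_t\int_{\bR^k}u(y,t)^2dy$. For each $\eta>0$, there is a real $u\in C_c^\infty(\bR^d)$ with $u(0)=1$, $V\|u\|_{\psi_0}^2\le(1+\eta)(1-2\beta)$, and $VI(u)\le2\beta(1+\eta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Plancherel's theorem, the objective is $\int\big(|1-\tilde K|^2\psi_1+|\tilde K|^2/((2\pi)^k\rho)\big)$. It equals $v(\rho)$ for $\tilde K=\big(1+1/((2\pi)^k\rho\psi_1)\big)^{-1}$. Using smooth even cutoffs, change $\tilde K$ to one near the origin and to zero near infinity. The objective changes arbitrarily little, and $K$ becomes a Schwartz function with the required moments.

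Now truncate $K$ smoothly, and restore the finitely many moments by adding small multiples of fixed $C_c^\infty$ functions. The resulting kernels converge to $K$ in the Schwartz topology. Their transforms differ from $\tilde K$ by $o(1)\min(1,|\omega'|)^{dq+1}$, so the objective converges.

(b) Let $w=(1/\psi_1+(2\pi)^k)^{-1}$, so that $\int w=V$. For $\omega=(\omega',\omega_d)$, set $\hat u(\omega)=w(\omega')\psi_0(\omega)/(V\psi_1(\omega'))$. Then $u(0)=1$ and $\|u\|_{\psi_0}^2=V^{-2}\int w^2/\psi_1$. Since $\hat u\ge0$, every $t$ satisfies
\[
\int u(y,t)^2dy=(2\pi)^k\int\Big|\int\hat u\,e^{i\omega_dt}d\omega_d\Big|^2d\omega'\le\frac{(2\pi)^k}{V^2}\int w^2 .
\]
Adding the two bounds gives $\|u\|_{\psi_0}^2+I(u)\le1/V$.

Multiply $\hat u$ by an even smooth cutoff with values in $[0,1]$ and compact support in $\{\omega'\ne0\}$. This preserves both bounds, makes $u$ a Schwartz function, and changes $u(0)$ arbitrarily little. Truncating $u$ smoothly and normalizing gives $u\in C_c^\infty$ with $u(0)=1$ and sum at most $(1+\eta)/V$. Finally, replace $u$ by the dilate that minimizes $\lambda^{2\nu}\|u\|_{\psi_0}^2+\lambda^{-k}I(u)$. At the minimum, the two terms are in the ratio $k:2\nu=(1-2\beta):2\beta$.
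\end{proof}

\begin{lemma}\label{lem:screen}
Let $d=2$. Let $\chi$ be smooth, with values in $[0,1]$, and supported in the interior of a closed square $Q$. For each $\eta>0$, there is a finite set $Y\subset Q$ such that $\|\chi u\|_\psi\le(1+\eta)\|u\|_{\psi_0}$ for all $u\in C_c^\infty(\bR^2)$ vanishing on $Y$.
\end{lemma}

\begin{proof}
Write $\mathsf H^s$ for the $L^2$ Sobolev space of order $s$, and recall that $\nu\le q<\nu+1$. We first show that
\begin{equation}\label{eq:commute}
\|\chi u\|_\psi\le\|u\|_{\psi_0}+C_\chi\|u\|_{\mathsf H^q(Q)} .
\end{equation}
Since $(\kappa^2+|\omega|^2)^{(\nu+1)/2}\le|\omega|^{\nu+1}+C(1+|\omega|)^q$, it suffices to bound $\|\chi u\|_{\psi_0}$ in this way. If $\nu$ is an integer, $\|u\|_{\psi_0}$ is a constant multiple of $\|\nabla^{q+1}u\|_{L^2}$, and the Leibniz rule gives the claim.

Otherwise, put $\alpha=\nu+1-q\in(0,1)$. Then $\|u\|_{\psi_0}$ is a constant multiple of $[\nabla^qu]$, where $[w]^2=\iint|w(x)-w(y)|^2|x-y|^{-2-2\alpha}\,dx\,dy$ \cite{dinezza}. The difference $\nabla^q(\chi u)-\chi\nabla^qu$ has $\mathsf H^1$ norm at most $C_\chi\|u\|_{\mathsf H^q(Q)}$, which bounds its seminorm. For $x\in Q$,
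\[
|\chi(x)w(x)-\chi(y)w(y)|\le|w(x)-w(y)|+|\chi(x)-\chi(y)|\,|w(x)| .
\]
The symmetric bound applies when $y\in Q$, and pairs outside $Q$ contribute nothing. Hence $[\chi w]\le[w]+C_\chi\|w\|_{L^2(Q)}$, and \eqref{eq:commute} follows.

It remains to find $Y$ such that $C_\chi\|u\|_{\mathsf H^q(Q)}\le\eta\|u\|_{\psi_0}$ whenever $u$ vanishes on $Y$. If no grid had this property, there would be functions $u_j$, vanishing on grids of mesh tending to zero, with $\|u_j\|_{\mathsf H^q(Q)}=1$ and $\|u_j\|_{\psi_0}\le C_\chi/\eta$. They are bounded in $\mathsf H^{\nu+1}(Q)$, which embeds compactly in both $\mathsf H^q(Q)$ and $C(Q)$. A subsequential limit would vanish identically and have norm one, which is impossible.
\end{proof}

\end{document}
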